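# How Much Mismatch Does a Low Price Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far can a platform push prices down just by choosing which products each consumer sees? And how much match value must it give up? I study $n$ firms that set uniform prices to consumers with i.i.d. values. Every matching and every equilibrium is allowed, including asymmetric and mixed ones. For any bounded value density with finite mean, the lowest average price at which a given share $\kappa\in(0,1)$ of consumers trades is of order $1/n^2$. For prices far above this floor but far below the full-matching price, I derive the large-market frontier between price and match value for two classes of distributions. With values uniform on $[0,1]$, a price $p$ requires an average shortfall of asymptotically $(3-4\ln 2)/(n^2p)$ from the top value. With Gumbel values, each halving of the price costs asymptotically $\tfrac12\ln2$. Symmetric pure equilibria attain these frontiers in the limit.

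## 1 Introduction

Suppose a platform knows what each consumer would pay for each product and decides which products she may buy. Li (2026) shows that, with two firms, the platform can lower prices by withholding some consumers' favorite products. In a duopoly the scope for this is limited, because a consumer has only one other product to be sent to. A large platform has many. Can it use them to remove almost all of the markup, and at what cost?

An example shows what is possible. Let $n\ge3$ firms have zero costs, and let values be independent and uniform on $[1,2]$. If every consumer sees every product, the price is $1/n$. Now show each consumer only the two products whose values are closest to each other. Their difference exceeds $x$ with probability $(1-(n-1)x)_+^n$, and Lemma 2 below shows that $1/(n(n-1))$ is an equilibrium price. With ten firms, the price falls from $1/10$ to $1/90$. But the closest pair can lie anywhere in a consumer's ranking, so the average value of a purchase falls from about $1.91$ to about $1.51$.

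The scarce resource in this example is the *near tie*. A firm is willing to charge a small price $p$ only if many of its customers have an alternative that is within about $p$ of its offer. A consumer has about $n^2pd$ such near ties among the products within distance $d$ of the top value. To find one, the platform must go down to a depth of order $1/(n^2p)$.

I make this reasoning exact in two steps. Theorem 1 identifies the price floor. For any bounded density $g$ with finite mean, the lowest average price at which a share $\kappa\in(0,1)$ of consumers trades is asymptotically
$$\frac{\kappa}{n^2\int_0^\infty g^2}.$$
Under full matching, the upper tail of $g$ determines whether markups vanish at all. It has no effect on the rate at which the floor vanishes.

Theorem 2, the main result, gives the cost of prices that are large relative to the floor and small relative to the full-matching price. If values are bounded by $\bar v$ and have density $\bar g>0$ there, the best outcomes satisfy
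$$(\text{average price})\times(\bar v-\text{social surplus})\sim\frac{3-4\ln2}{n^2\bar g^2}\approx\frac{0.227}{n^2\bar g^2}.$$
A second formula covers smooth log-concave unbounded tails, including the normal, exponential, logistic and Gumbel distributions. With standard Gumbel values, which give logit choice among products, the least loss of match value at price $p$ is $\tfrac12\ln(2/p)+\gamma/2-1+o(1)$, where $\gamma$ is Euler's constant.

Neither theorem assumes symmetry. The platform may give some firms larger markets, use others as decoys that never sell, or induce firms to randomize. None of these devices improves the asymptotic frontier. The reason is an inequality, valid for every $n$, that compares any equilibrium with a symmetric one at the same average price.

Deep price cuts matter most when consumers pay only a fraction $\theta$ of the price at the point of sale and the rest through a premium, as with insured drugs. With Gumbel values, full matching then leads to a posted price of about $1/\theta$. Corollary 1 shows that the consumer-optimal posted price instead converges to $1/2$, when $n\to\infty$ and $\theta\to0$ more slowly than any power of $n$. Consumers' loss relative to the first best grows like $\tfrac12\ln(1/\theta)$ rather than like $1/\theta$.

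**Related literature.** The model, and the idea that mismatching makes a firm's customers more sensitive to price, come from Li (2026). That paper treats monopoly and symmetric pure equilibria of a duopoly. The closest-pair example is a many-firm relative of its maximal mismatching. Hagiu and Jullien (2011) earlier showed that diverting consumers can lower prices.

Lee and Li (2026) allow any number of firms but give the platform a different instrument, personalized search orders and search costs. They study symmetric pure equilibria, including large-market limits. A search cost can create indifference between a consumer's two best products, so prices can reach zero. A platform that only controls access must find indifference among the values it is given. This constraint produces both the floor and the frontier here. The full-matching benchmark is due to Perloff and Salop (1985), and Gabaix et al. (2016) derive its dependence on the tail.

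Unit-elastic demand plays the same role here as in Roesler and Szentes (2017), Condorelli and Szentes (2020) and Armstrong and Zhou (2022). In particular, inequality (1) and Lemma 2 parallel Armstrong and Zhou's bounds on the distribution of perceived value differences. The $n^{-2}$ scale of the closest pair and the Poisson limit for close pairs are classical (Silverman and Brown 1978). My constructions use Artstein's (1983) selection theorem and the Poisson approximation of Arratia, Goldstein and Gordon (1989).

## 2 The Price Floor

### 2.1 Environment

There are $n\ge2$ firms with zero costs and a unit mass of consumers who each want at most one product. Values $v_1,\dots,v_n$ are i.i.d. with a bounded density $g$ on $\mathbb R$, a finite mean, and $\Pr(v_i>0)>0$.

The platform publicly commits to a *matching*, a measurable map from value profiles to lotteries over sets of displayed products. Firms then simultaneously choose nonnegative prices $P_1,\dots,P_n$, possibly at random and independently of values. A consumer buys the displayed product with the highest $v_i-P_i$, provided this is nonnegative. Ties have probability zero.

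An *outcome* is a matching together with a Nash equilibrium of its pricing game in which some trade occurs. Let $I$ be the product bought, with $I=0$ and $v_0=0$ if there is no sale. Trade quantity, social surplus and the average price are
$$Q=\Pr(I\ne0),\qquad SS=E[v_I],\qquad \bar p=E[P_I\mid I\neq0].$$

A buyer's *runner-up* is her second-best option among the displayed products and not buying. Her *slack* $X$ is her payoff minus the payoff from the runner-up. She stays with her firm after a price increase of $x$ exactly when $X>x$.

Let $D_i(q)$ be firm $i$'s expected demand at price $q$. If $q>0$ is a best response, then $(q+x)D_i(q+x)\le qD_i(q)$, which says
$$\Pr(I=i,\ X\le x\mid P_i=q)\ \ge\ D_i(q)\,\frac{x}{q+x}\qquad(x\ge0).\tag{1}$$
If zero is a best response, then $D_i$ vanishes at every positive price, and by continuity at zero. Hence almost every sale occurs at a positive price.

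### 2.2 Unequal Prices Can Be Put on a Common Scale

At a common price $p$, inequality (1) says that at least a fraction $z/(1+z)$ of buyers have slack at most $pz$. In an arbitrary outcome, the same statement holds for firm-specific thresholds whose *unweighted* average is at most $\bar pz$. The unweighted average is the relevant one, because the supply of near ties involving a firm does not grow with its sales.

**Lemma 1 (Common Scale).** *For every outcome there are measurable thresholds $x_i(z,q)\ge0$, continuous and nondecreasing in $z>0$, such that for all $z>0$,*
$$\Pr\big(X\le x_I(z,P_I)\mid I\ne0\big)\ge\frac z{1+z},\qquad \sum_{i}E\,x_i(z,P_i)\le n\bar p z.$$

*Proof.* Write $E^*$ for expectation conditional on a sale, so that $E^*h_I(P_I)=Q^{-1}\sum_iE[D_i(P_i)h_i(P_i)]$. When $qD_i(q)>0$, define
$$\tau_i(q)=\sqrt{\frac q{\bar p}\cdot\frac{Q}{nD_i(q)}},$$
and let $\tau=\tau_I(P_I)$. By Cauchy–Schwarz,
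$$(E^*\tau)^2\le E^*\Big[\frac{P_I}{\bar p}\Big]\,E^*\Big[\frac Q{nD_I(P_I)}\Big]\le1.$$

The function $u\mapsto E^*(1-u\tau)_+$ is continuous, falls from one to zero, and is strictly decreasing while positive. So there is a unique $u=u(z)>0$ at which it equals $s=z/(1+z)$, and $u(z)$ is continuous and decreasing. Since $s\ge1-uE^*\tau$, we have $u\ge1-s$. Set
$$x_i(z,q)=q\Big(\frac1{u\tau_i(q)}-1\Big)_+$$
if $qD_i(q)>0$, and $x_i(z,q)=0$ otherwise. Then $x_i/(q+x_i)=(1-u\tau_i)_+$, so (1) gives the first claim.

For the second, put $\xi=(1-u\tau)_+$, which has mean $s$. By Jensen's inequality,
$$\sum_iE\,x_i(z,P_i)=E^*\Big[\frac{Q\,x_I(z,P_I)}{D_I(P_I)}\Big]=\frac{n\bar p}{u^2}E^*[\xi(1-\xi)]\le n\bar p\,\frac{s(1-s)}{(1-s)^2}=n\bar pz.\qquad\square$$

### 2.3 Near Ties Can Support a Low Price

The constructions below display two products or none. For such matchings, equilibrium is a condition on the distribution of the difference between the two values.

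**Lemma 2 (Equilibrium with Pairs).** *Fix $\sigma>0$. Suppose a matching treats firms symmetrically, shows a mass $Q>0$ of consumers two products valued above $\sigma$, and excludes the rest. Let $H(x)$ be the mass of consumers whose two values differ by at most $x$. If*
$$\min\Big\{Q,\frac x{\sigma+x}\Big\}\le H(x)\le\frac x\sigma\qquad(x\ge0),$$
*then the common price $p=Q\sigma$ is an equilibrium.*

*Proof.* Each firm earns $pQ/n$. Raising its price by $x$ yields $(p+x)(Q-H(x))/n$. This is unprofitable if $H(x)\ge Qx/(Q\sigma+x)$, and that ratio is at most both $Q$ and $x/(\sigma+x)$. Cutting its price by $x\le p$ yields
$$(p-x)\frac{Q+H(x)}n\le(p-x)\Big(1+\frac xp\Big)\frac Qn\le\frac{pQ}n.\qquad\square$$

The two bounds in Lemma 2 are tangent at zero, so approximating a desired distribution of differences is not enough. The next lemma delivers a prescribed distribution exactly.

Fix a compact set $C\subset\mathbb R^d$. For each $n$, suppose a measurable rule assigns a *mark* in $C$ to some pairs of values $v>v'$. Let $\lambda_n(R)$ be the expected number of a consumer's pairs of products with marks in $R$. Let $\alpha_n$ be the supremum, over $v$, of the probability that $v$ and an independent draw from $g$ form a marked pair.

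**Lemma 3 (Exact Selection).** *Let $\mu$ be a finite measure on $C$ and let $\varepsilon>0$. Suppose that $n\alpha_n\to0$ and that $\lambda_n(R)=(1+\varepsilon+o(1))\mu(R)$ uniformly over Borel sets $R$. Let $\nu$ be a measure on $C$ with*
$$\nu(R)\le1-e^{-\mu(R)}\quad\text{for every Borel }R.\tag{2}$$
*Then, for all large $n$, a symmetric randomized rule selects at most one marked pair for each consumer so that, for every $R$, the mass of consumers whose selected mark lies in $R$ is exactly $\nu(R)$.*

Condition (2) says that the platform does not use pairs from $R$ more often than a Poisson process would supply one. The proof is in Appendix A.1.

### 2.4 The Floor Is of Order $1/n^2$

Let $J=\int_0^\infty g(v)^2\,dv$.

**Theorem 1 (Price Floor).**

*(a) For every $n$, every outcome satisfies*
$$\bar p\ge\frac{Q}{n\,[\,\|g\|_\infty+(n-1)J\,]}.$$

*(b) Fix $\kappa\in(0,1)$. As $n\to\infty$, the infimum of $\bar p$ over outcomes with $Q\ge\kappa$ is $(\kappa+o(1))/(n^2J)$. The same holds for the infimum over symmetric matchings and symmetric pure equilibria.*

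Part (a) compares the near ties that Lemma 1 requires with the number available. Part (b) shows the closest pairs to a share $\kappa$ of consumers, with a small adjustment supplied by Lemma 3. Appendix A.2 gives the details.

## 3 The Frontier Between Price and Match Value

### 3.1 The Cost of a Low Price

Define
$$S_n(p)=\sup\{SS:\text{ outcomes with }n\text{ firms and }\bar p\le p\}.$$
Above the floor, the platform can find near ties among a consumer's better products. The frontier therefore depends on the upper tail. I consider two alternative assumptions.

**Assumption 1 (Bounded Values).** The density vanishes above some $\bar v>0$, and $g(v)\to\bar g>0$ as $v\uparrow\bar v$.

**Assumption 2 (Smooth Light Tail).** For large $v$, the density is positive, twice differentiable and log-concave. The scale $a(v)=-g(v)/g'(v)$ satisfies $a'(v)\to0$ as $v\to\infty$.

Under Assumption 2, $a$ is eventually positive and nonincreasing, and $ag^2$ eventually decreases strictly to zero. For the standard exponential, logistic and Gumbel distributions, $a(v)\to1$. For the standard normal, $a(v)=1/v$.

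**Theorem 2 (Frontier).** *Let $n\to\infty$ and $n^2p_n\to\infty$.*

*(a) Under Assumption 1, if $np_n\to0$, then*
$$S_n(p_n)=\bar v-\frac{3-4\ln2+o(1)}{n^2\bar g^2p_n}.$$

*(b) Under Assumption 2, let $b_n\to\infty$ solve $n^2p_n\,a(b_n)g(b_n)^2=2$. If $p_n/a(b_n)\to0$, then*
$$S_n(p_n)=b_n+\Big(1+\frac\gamma2+o(1)\Big)a(b_n).$$

*In both cases these expansions are attained by symmetric pure equilibria of symmetric matchings that display two products or none, with $Q\to1$.*

For standard Gumbel values, $b_n=\ln n+\tfrac12\ln(p_n/2)+o(1)$. Hence, whenever $p_n\to0$ and $n^2p_n\to\infty$,
$$S_n(p_n)=\ln n+\tfrac12\ln\frac{p_n}2+1+\frac\gamma2+o(1).\tag{3}$$
First-best surplus is $\ln n+\gamma+o(1)$, which gives the loss reported in the Introduction.

### 3.2 Which Near Tie Should a Consumer Receive?

This subsection explains the constants and records the calculations used in the proof, which is in Appendix B. Drop the subscript from $p_n$, and define a location $b$, a density level $g_b$, a scale $\delta$ and two functions as follows.

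| | $b$ | $g_b$ | $\delta$ | $m(y)$ | $\Lambda(z)$ |
|---|---|---|---|---|---|
| Assumption 1 | $\bar v$ | $\bar g$ | $1/(n^2\bar g^2p)$ | $\mathbf 1\{y\ge0\}$ | $2\ln\frac{1+2z}{1+z}$ |
| Assumption 2 | $b_n$ | $g(b_n)$ | $a(b_n)/2$ | $e^y$ | $2\ln(1+z)$ |

Describe a pair with values $v>v'$ by its *depth* $y=(b-v)/\delta$ and its *gap* $z=(v-v')/p$. In a large market, a consumer's pairs resemble a Poisson process with intensity
$$d\mu=m(y)\,dy\,dz\quad\text{on }\mathbb R\times[0,\infty).$$
The platform wants to choose a pair of small depth. By (1), the chosen gap must be stochastically no larger than a variable $Z$ with $\Pr(Z>z)=1/(1+z)$.

Treat $\Lambda(z)$ as the shadow cost of a gap $z$, and choose the pair with the lowest *score* $y+\Lambda(z)$. Let
$$A(w)=\mu\{(y,z):y+\Lambda(z)\le w\}.$$
In the Poisson process, the lowest score $W$ satisfies $\Pr(W>w)=e^{-A(w)}$. Since $\Lambda$ is increasing, every admissible rule has mean depth at least
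$$c=EW-E\Lambda(Z).$$
The lowest-score rule attains this bound if its gap is distributed exactly as $Z$, that is, if it leaves firms with unit-elastic demand at all higher prices. The functions $\Lambda$ in the table are chosen to achieve this.

*Under Assumption 1*, let $\bar w=2\ln2$. For $0\le w<\bar w$,
$$\Lambda^{-1}(w)=\frac{e^{w/2}-1}{2-e^{w/2}},\qquad A(w)=\int_0^w\Lambda^{-1}(t)\,dt=-\ln\big(2e^{w/2}-e^w\big).$$
Also $A=0$ below zero and $A=\infty$ from $\bar w$ on. The chosen gap has density
$$\int_0^\infty e^{-A(y+\Lambda(z))}dy=\big(2-e^{\Lambda(z)/2}\big)^2=\frac1{(1+z)^2},\tag{4}$$
as required. Moreover,
$$EW=\int_0^{\bar w}(2e^{w/2}-e^w)\,dw=1,\qquad E\Lambda(Z)=\int_0^{\bar w}(2-e^{w/2})\,dw=4\ln2-2.$$
Hence $c=3-4\ln2$.

*Under Assumption 2*, let $\bar w=\infty$. Here $A(w)=\int_0^\infty e^{w-\Lambda(z)}dz=e^w$, and the chosen gap has density $e^{-\Lambda(z)}=(1+z)^{-2}$. Both $e^W$ and $\ln(1+Z)$ are standard exponential variables. Hence $c=-\gamma-2$.

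In this notation, both parts of Theorem 2 state that
$$S_n(p)=b-(c+o(1))\delta.\tag{5}$$

### 3.3 Consumer-Optimal Matching with Insurance

Suppose a buyer pays a fraction $\theta$ of the posted price, and a lump-sum premium on consumers finances the rest. A firm's profit is $1/\theta$ times its out-of-pocket revenue. The equilibria in out-of-pocket prices are therefore those of Section 2.1.

The average posted price is $\bar P=\bar p/\theta$, and consumer surplus net of the premium is $CS=SS-Q\bar P$. Let $CS_n^*$ be its supremum over all outcomes.

**Corollary 1 (Insured Consumers).** *Let $\theta=\theta_n\to0$ with $\ln(1/\theta_n)=o(\ln n)$.*

*(a) Under Assumption 1,*
$$\bar v-CS_n^*\sim\frac2{n\bar g}\sqrt{\frac{3-4\ln2}{\theta}}.$$
*Along any sequence of outcomes with this asymptotic shortfall, $\bar P$ is asymptotic to half of it.*

*(b) With standard Gumbel values,*
$$CS^*_n=\ln n-\frac12\ln\frac4\theta+\frac{1+\gamma}2+o(1).$$
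*Along any sequence of outcomes with $CS=CS_n^*-o(1)$, we have $\bar P\to1/2$.*

Under full matching, the posted price is proportional to $1/\theta$. Optimal matching reduces this dependence to $1/\sqrt\theta$ under Assumption 1 and removes it under Gumbel values. As consumers become less sensitive to price, the platform compensates by showing them closer substitutes.

## 4 Discussion and Conclusion

**Private recommendations.** The impossibility arguments use only two facts: inequality (1), and the independence of prices from values. Both continue to hold if the platform secretly draws a matching at random and sends each firm a private price recommendation that it is willing to follow, all before values are realized. Such schemes cannot improve on Theorems 1 and 2.

**Scope.** Theorem 2 is asymptotic and concerns deep price cuts. It does not give the frontier at prices comparable to the full-matching price, so it does not identify the consumer optimum without insurance. For power-law tails I prove only the floor. The attainment results exhibit an equilibrium and do not assert that it is unique.

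**Conclusion.** Full matching disciplines a firm through one comparison, between a consumer's two best products. A platform that controls access can draw on any of her $n(n-1)/2$ comparisons. With i.i.d. values and many firms, the supply of near ties among them determines how low the price can go. For the two classes of tails studied here, it also determines the cost of a deep price cut, and treating identical firms unequally does not reduce that cost in the limit.

---

# Appendix

Appendix A proves the selection lemma and the price floor. Appendix B proves Theorem 2 and Corollary 1. Section B.1 collects preliminary facts, Section B.2 bounds social surplus in every outcome, Section B.3 constructs equilibria that attain the bound, and Section B.4 treats insurance.

## A The Price Floor

### A.1 Exact Selection

I use two published results.

*Poisson approximation* (Arratia, Goldstein and Gordon 1989, Theorem 1). Let $\xi_e$ be finitely many indicators whose sum $N$ has mean $\lambda$. Suppose each $\xi_e$ is independent of the family of indicators outside a neighborhood $B_e\ni e$. Then
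$$|\Pr(N=0)-e^{-\lambda}|\le\sum_e\sum_{f\in B_e}E\xi_e\,E\xi_f+\sum_e\sum_{f\in B_e\setminus\{e\}}E[\xi_e\xi_f].$$

*Selection* (Artstein 1983). Let $\Xi$ be a random nonempty closed subset of a compact metric space. Let $\nu$ be a probability measure with $\nu(R)\le\Pr(\Xi\cap R\ne\varnothing)$ for every closed $R$. Then $\Xi$ can be coupled with a random point that has law $\nu$ and lies in $\Xi$ almost surely.

*Proof of Lemma 3.* Fix $R$. For each unordered pair $e$ of products, let $\xi_e$ indicate that $e$ has a mark in $R$. Let $B_e$ consist of the pairs that share a product with $e$. There are fewer than $2n$ of them. Both $E\xi_eE\xi_f$ and, for $f\ne e$, $E[\xi_e\xi_f]$ are at most $\alpha_nE\xi_e$. Therefore
$$\Pr(\text{some mark lies in }R)\ge1-e^{-\lambda_n(R)}-4n\alpha_n\lambda_n(R).$$

For large $n$ we have $(1+\varepsilon/2)\mu\le\lambda_n\le(1+2\varepsilon)\mu$. The right side is then at least
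$$1-e^{-\mu(R)}+\mu(R)\Big[\frac\varepsilon2e^{-(1+\varepsilon/2)\mu(C)}-4(1+2\varepsilon)n\alpha_n\Big].$$
The bracket does not depend on $R$ and is eventually positive. By (2), the probability is then at least $\nu(R)$ for every $R$.

Add an isolated point $*$ to $C$ and give it mass $1-\nu(C)$. Let $\Xi$ consist of $*$ and the consumer's marks. Artstein's condition holds, since every set containing $*$ meets $\Xi$. Draw a point from its conditional law given $\Xi$ under the resulting coupling. If it is $*$, select nothing. Otherwise select uniformly among the pairs with that mark. This rule ignores firms' labels and has the required distribution. $\square$

### A.2 Proof of Theorem 1

*Part (a).* Condition on all prices. A sale by firm $i$ with slack at most $x$ can arise in two ways. If the runner-up is not buying, then $0\le v_i-P_i\le x$, which has probability at most $x\|g\|_\infty$. If the runner-up is product $j$, then $v_j\ge P_j$ and $0\le(v_i-P_i)-(v_j-P_j)\le x$. By Cauchy–Schwarz, this has probability
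$$\int_0^x\!\!\int_0^\infty g(P_j+s)\,g(P_i+s+t)\,ds\,dt\le xJ.$$
Take $x=x_i(z,P_i)$, sum over firms and take expectations. Lemma 1 gives
$$\frac{Qz}{1+z}\le\big[\|g\|_\infty+(n-1)J\big]\,n\bar pz.$$
Divide by $z$ and let $z\downarrow0$.

*Part (b).* The lower bound follows from (a). For the upper bound, fix $\varepsilon>0$, and put $\sigma=(1+\varepsilon)/(n^2J)$ and $K=-\ln(1-\kappa)$. Give values $v>v'>\sigma$ the mark $z=(v-v')/\sigma$ if it lies in $C=[0,K]$. Let $\mu$ be Lebesgue measure on $C$. Since translation is continuous in $L^2$,
$$\lambda_n(R)=n(n-1)\sigma\int_R\int_\sigma^\infty g(v')g(v'+\sigma z)\,dv'dz=(1+\varepsilon+o(1))\mu(R)$$
uniformly in $R$. Also $n\alpha_n\le2nK\sigma\|g\|_\infty\to0$.

The measure $d\nu=e^{-z}dz$ on $C$ has mass $\kappa$. It satisfies (2) because its density is decreasing. Display the pair selected by Lemma 3, and exclude consumers with no selected pair. Then $Q=\kappa$ and $H(x)=\min\{\kappa,1-e^{-x/\sigma}\}$. Since $z/(1+z)\le1-e^{-z}\le z$, Lemma 2 makes $\kappa\sigma$ an equilibrium price. As $\varepsilon$ is arbitrary, the result follows. $\square$

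## B The Frontier

### B.1 Preliminary Facts

Use the notation of Section 3.2, and put $k=n\delta g_b$. Under either assumption,
$$n^2p\,\delta g_b^2=1,\qquad npg_b=\frac1k,\qquad \frac p\delta=\frac1{k^2}.\tag{6}$$
The hypotheses of Theorem 2 imply that $k\to\infty$, $\delta/b\to0$ and $p\to0$. For each fixed $M$,
$$g(b-\delta y)\le(1+o(1))\,g_b\sqrt{m(y)}\quad\text{uniformly for }y\le M,\tag{7}$$
$$g(b-\delta y)=(1+o(1))\,g_b\sqrt{m(y)}\quad\text{uniformly for }|y|\le M.\tag{8}$$

Under Assumption 1 these hold because $\delta\to0$, taking $g(\bar v)=\bar g$. Under Assumption 2, (7) is the tangent inequality for the concave function $\ln g$ at $b$. For (8), write
$$\ln\frac{g(b-\delta y)}{g(b)}=\int_{b-\delta y}^b\frac{dv}{a(v)},$$
and note that $a'\to0$ gives $a(v)/a(b)\to1$ uniformly for $|v-b|\le M\delta$. Under either assumption, $\Pr(v_i\ge b-M\delta)\to0$.

In an asymmetric outcome, the relevant pairs need not be approximately Poisson. The following one-sided bound suffices. Its proof is the conditioning argument of the Lovász local lemma (Erdős and Lovász 1975).

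**Lemma 4 (No Pair).** *Call a product active if its value is at least a given threshold, and suppose this has probability $\pi<1/2$. For $i\ne j$, let $E_{ij}$ be an event determined by $(v_i,v_j)$ that requires both products to be active. Then*
$$\Pr(\text{no }E_{ij}\text{ occurs})\ge\exp\Big(-\frac{1}{1-2\pi}\sum_{i\ne j}\Pr(E_{ij})\Big).$$

*Proof.* List the events in any order. Let $B$ be the event that no predecessor of $E_{ij}$ occurs. Let $B'$ be the same event for the predecessors that involve neither $i$ nor $j$. By independence, $\Pr(E_{ij}\cap B)\le\Pr(E_{ij})\Pr(B')$. If $B'$ holds and both $i$ and $j$ are inactive, then $B$ holds, so $\Pr(B)\ge(1-\pi)^2\Pr(B')>0$. Thus
$$\Pr(E_{ij}\mid B)\le t:=\frac{\Pr(E_{ij})}{(1-\pi)^2}.$$
Since $\Pr(E_{ij})\le\pi^2$, we have $t<1$ and
$$-\ln(1-t)\le\frac t{1-t}\le\frac{\Pr(E_{ij})}{1-2\pi}.$$
Multiply the conditional probabilities of non-occurrence along the list. $\square$

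### B.2 No Outcome Does Better

Take any sequence of outcomes with $\bar p\le p$, and let $Y=(b-v_I)/\delta$. We show that $\liminf EY\ge c$, which is the upper bound in (5).

**Step 1: Assign a score to each consumer.** For a buyer, define
$$\hat Z=\inf\{z>0:X\le x_I(z,P_I)\},$$
using the thresholds of Lemma 1. For $z>0$, she has $\hat Z\le z$ exactly when $X\le x_I(z,P_I)$. Set $\hat Z=0$ for nonbuyers. By Lemma 1, $\hat Z$ is stochastically no larger than $Z$, so $E\Lambda(\hat Z)\le E\Lambda(Z)$. It therefore suffices to show that the score $V=Y+\Lambda(\hat Z)$ satisfies
$$\liminf EV\ge EW.$$

Call a sale *regular* if $P_I\le\delta/k$ and $X\le\delta/k$. By (1), $\Pr(X>x\mid I\ne0)\le\bar p/x$. Together with Markov's inequality for $P_I$ and (6), this shows that irregular sales have probability at most $2/k$.

**Step 2: Low scores are scarce among regular sales.** Fix $w_1\in(0,\bar w)$. All error terms in this step are uniform in $w\le w_1$, in prices and in the outcome.

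Consider a regular sale with $V\le w$. Then $Y\le w_1$, and for large $n$,
$$v_I-P_I\ge b-\delta w_1-\delta/k>\delta/k.$$
So the runner-up is a product.

Condition on all prices and write $y_i=(b-v_i)/\delta$. If $P_i\le\delta/k$, let $E_{ij}$ be the event that $y_i<w$, $m(y_i)>0$ and
$$0\le(v_i-P_i)-(v_j-P_j)\le\min\big\{\delta/k,\ x_i(\Lambda^{-1}(w-y_i),P_i)\big\}.$$
Otherwise let $E_{ij}$ be empty. Up to a null set, a regular sale with $V\le w$ implies some $E_{ij}$.

On $E_{ij}$ we have $v_j\ge v_i-2\delta/k$, because $P_j\ge0$. This has two consequences. First, both values are at least $b-\delta(w_1+2)$, so Lemma 4 applies with $\pi\to0$. Second, (7) and the form of $m$ give
$$g(v_i)g(v_j)\le(1+o(1))\,g_b^2\,m(y_i).$$
Integrating over $v_j$ and then over $v_i$,
$$\sum_{i\neq j}\Pr(E_{ij}\mid P)\le(1+o(1))\,n\delta g_b^2\int_{-\infty}^wm(y)\sum_ix_i\big(\Lambda^{-1}(w-y),P_i\big)\,dy,$$
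where the integrand is read as zero when $m(y)=0$. By Lemma 1 and (6), the expectation of the right side is at most
$$(1+o(1))\int_{-\infty}^wm(y)\Lambda^{-1}(w-y)\,dy=(1+o(1))A(w).$$
Apply Lemma 4 conditionally on prices, and then Jensen's inequality. For some $\varepsilon_n\to0$,
$$\Pr(\text{regular sale},\ V\le w)\le1-e^{-(1+\varepsilon_n)A(w)}\qquad(w\le w_1).\tag{9}$$

**Step 3: Integrate.** Let $V'=\min\{V,w_1\}$ on regular sales and $V'=w_1$ otherwise. By (9),
$$EV'\ge w_1-\int_{-\infty}^{w_1}\big(1-e^{-(1+\varepsilon_n)A(w)}\big)dw\ \longrightarrow\ E\min\{W,w_1\}.$$
Dominated convergence applies because $A$ is integrable on $(-\infty,w_1]$.

Nonbuyers have $V=b/\delta$, which exceeds $w_1$ for large $n$. Irregular sales have $V\ge-(v_I-b)_+/\delta$. Hence
$$EV\ge EV'-\frac{2w_1}k-E\Big[\frac{(v_I-b)_+}\delta\,\mathbf 1\{\text{irregular sale}\}\Big].$$
The last term is zero under Assumption 1. Under Assumption 2, the tangent inequality gives $\Pr(\max_iv_i>b+\delta t)\le2ke^{-t/2}$ for $t\ge0$. The last term is then at most
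$$\int_0^\infty\min\{2/k,\ 2ke^{-t/2}\}\,dt=\frac{8\ln k+4}k\longrightarrow0.$$
Thus $\liminf EV\ge E\min\{W,w_1\}$. Letting $w_1\uparrow\bar w$ completes the proof of the upper bound.

### B.3 Symmetric Equilibria Attain the Bound

**Step 1: A target distribution with compact support.** For each $K\ge2$, we construct a measure $\nu_K$ on a compact rectangle $C=[y_0,y_1]\times[0,K]$ with three properties:

1. It satisfies (2) for $d\mu=m(y)\,dy\,dz$.
2. Its gap marginal has density $(1+z)^{-2}$ on $[0,K]$.
3. $\int y\,d\nu_K\to c$ as $K\to\infty$.

We take $d\nu_K=e^{-T}d\mu$ for a function $T$ with values in $[0,\infty]$ and $\mu\{T\le t\}\le t$ for all $t\ge0$. Property 1 then follows from
$$\nu_K(R)=\int_0^\infty e^{-t}\mu(R\cap\{T\le t\})\,dt\le\int_0^\infty e^{-t}\min\{\mu(R),t\}\,dt=1-e^{-\mu(R)}.$$

Under Assumption 1, let $T=A(y+\Lambda(z))$ on $C=[0,\bar w]\times[0,K]$. The definition of $A$ gives $\mu\{T\le t\}\le t$, and Property 2 is (4). Without the restriction $z\le K$, the measure $e^{-T}d\mu$ is a probability law under which $y+\Lambda(z)$ is distributed as $W$ and $z$ as $Z$. Its mean depth is $c$, which gives Property 3.

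Under Assumption 2, put $\rho=K/(1+K)$. Let
$$T=\rho\,\big[e^y(1+z)^2-1/K\big]$$
where $z\le K$ and this expression lies in $[0,\ln(1+K)]$, and let $T=\infty$ elsewhere. The set where $T$ is finite is bounded, and on it
$$d\mu=dT\,\frac{dz}{\rho(1+z)^2}.$$
The second factor is a probability measure on $[0,K]$, so $\mu\{T\le t\}\le t$. Property 2 holds because $\int_0^{\ln(1+K)}e^{-t}dt=\rho$. Finally,
$$\int y\,d\nu_K=\int_0^{\ln(1+K)}\ln\Big(\frac1K+\frac t\rho\Big)e^{-t}dt-\int_0^K\frac{\Lambda(z)}{(1+z)^2}dz\longrightarrow-\gamma-2.$$
The logarithm lies between $\ln t$ and $\ln(1+2t)$, so dominated convergence applies.

**Step 2: Select the main pairs.** Fix $K$ and $\varepsilon>0$, and let $\sigma=(1+\varepsilon)p$. Give values $v>v'$ the mark
$$\Big(\frac{b-v}\delta,\ \frac{v-v'}\sigma\Big)$$
if it lies in $C$. By (6) and (8), and because $\sigma/\delta\to0$,
$$\lambda_n(R)=n(n-1)\delta\sigma\int_Rg(b-\delta y)\,g(b-\delta y-\sigma z)\,dy\,dz=(1+\varepsilon+o(1))\mu(R)$$
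uniformly in $R$. The two values in a marked pair are within $K\sigma$ of each other and lie where $g=O(g_b)$. Hence $n\alpha_n=O(npg_b)\to0$.

Lemma 3 now selects pairs whose marks have distribution exactly $\nu_K$. Display these pairs. A mass $1/(1+K)$ of consumers remains.

**Step 3: Give the remaining consumers a backup pair.** Fix $\underline v>0$, with $\underline v<\bar v$ under Assumption 1, such that $g\ge g_b/2$ on $[\underline v,b]$ for all large $n$. Under Assumption 2 this is possible because $g$ is eventually decreasing.

A *backup pair* has both values in $[\underline v,b]$ and a difference in $[\sigma,2\sigma]$. Show each remaining consumer a backup pair of least depth, breaking ties uniformly, and exclude her if she has none. For every consumer, let $Y^\circ$ be the least depth of a backup pair, or $b/\delta$ if there is none. I claim that, for large $n$,
$$\Pr(Y^\circ>t)\le M_0/t^2\qquad(t>0),\tag{10}$$
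where $M_0$ does not depend on $n$ or $K$.

First let $1\le t\le t_n:=(b-\underline v)/\delta$. Independently tag each product whose value $v$ lies in $[b-\delta t,b]$ with probability $g_b/(2g(v))$. Tagged values then have density $g_b/2$ on this interval. Among $n'=\lfloor n/2\rfloor$ given firms, let $N$ count the backup pairs with both products tagged. For large $n$,
$$EN=n'(n'-1)\frac{g_b^2}4\int_\sigma^{2\sigma}(\delta t-x)\,dx\ge\frac t{20}.$$
Disjoint pairs are independent. A further product forms a tagged backup pair with a given one with probability at most $\sigma g_b$. Therefore
$$\operatorname{Var}N\le(1+2n\sigma g_b)EN\le2EN,$$
and Chebyshev's inequality gives $\Pr(N=0)\le40/t$. Using two disjoint groups of firms, $\Pr(Y^\circ>t)\le1600/t^2$.

This extends to all $t>0$ with a larger constant, because $Y^\circ\le b/\delta$ and the ratio $(b/\delta)/t_n$ is bounded. So (10) holds. Since $t_n\to\infty$, the excluded mass tends to zero.

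The remaining consumers have $Y=Y^\circ$. By (10), their contribution to $EY$ is at most
$$\int_0^\infty\min\Big\{\frac1{1+K},\frac{M_0}{t^2}\Big\}dt=2\sqrt{\frac{M_0}{1+K}}.$$

**Step 4: Verify equilibrium.** The matching is symmetric, and for large $n$ every displayed value exceeds $\sigma$. The mass $H$ in Lemma 2 satisfies the required bounds in each of three ranges:

- For $x<\sigma$, only main pairs count, so $H(x)=x/(\sigma+x)$ by Property 2.
- For $\sigma\le x\le K\sigma$, we have $x/(\sigma+x)\le H(x)\le1\le x/\sigma$.
- For $x\ge K\sigma$, we have $H(x)=Q$, because $K\ge2$.

Hence $Q\sigma\le(1+\varepsilon)p$ is a symmetric pure equilibrium price. In this equilibrium,
$$\limsup_n EY\le\int y\,d\nu_K+2\sqrt{\frac{M_0}{1+K}}.$$
The right side tends to $c$ as $K\to\infty$. Thus $S_n((1+\varepsilon)p)\ge b-(c+o(1))\delta$.

**Step 5: Remove $\varepsilon$.** Apply Steps 1–4 to $p/(1+\varepsilon)$ in place of $p$. Under Assumption 1, this leaves $b$ unchanged and multiplies $\delta$ by $1+\varepsilon$. Under Assumption 2, the ratio of $ag^2$ at $b-\delta y$ to its value at $b$ tends to $e^y$, locally uniformly in $y$. So $b$ falls by $(\ln(1+\varepsilon)+o(1))\delta$, and $\delta$ is multiplied by $1+o(1)$.

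In both cases the hypotheses of the theorem still hold, and we obtain
$$S_n(p)\ge b-(c+O(\varepsilon)+o(1))\delta.$$
Let $\varepsilon\downarrow0$ and $K\to\infty$ sufficiently slowly with $n$. This gives symmetric pure equilibria that attain (5), with $Q\to1$. Together with Section B.2, it proves Theorem 2. $\square$

### B.4 Proof of Corollary 1

*Part (a).* Let $c=3-4\ln2$ and $p_0=\sqrt{c\theta}/(n\bar g)$. Then $np_0\to0$, $n^2p_0\to\infty$ and $p_0/\theta\to0$. Theorem 2 at $p_0$ gives outcomes with
$$\bar v-CS\le(2+o(1))\,p_0/\theta.$$

Take any sequence of outcomes satisfying this inequality, and let $r=\bar p/p_0$. Since $CS\le SS\le Q\bar v$, we have $Q\to1$. Since $Qr\le2+o(1)$, the ratio $r$ is bounded. Theorem 2 at $p_0\max\{r,1/3\}$ then gives
$$\frac{\bar v-CS}{p_0/\theta}\ge\frac1{\max\{r,1/3\}}+r-o(1).$$
The function of $r$ on the right has its unique minimum, $2$, at $r=1$. This proves both claims.

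*Part (b).* Let $L_n=\ln n-\frac12\ln(4/\theta)+(1+\gamma)/2$. Equation (3) at $\theta/2$ gives outcomes with $CS\ge L_n-o(1)$.

Take any sequence of outcomes satisfying this inequality. Since $\max_iv_i-\ln n$ is standard Gumbel, $SS\le Q\ln n+1$. Because $\ln(1/\theta)=o(\ln n)$, it follows that $Q\to1$ and $\bar P=O(\ln(1/\theta))$. In particular, $\bar p=\theta\bar P\to0$.

Let $r=2\bar P$ and apply (3) at $\frac\theta2\max\{r,e^{-2}\}$. This gives
$$CS\le L_n+\tfrac12\big[1+\ln\max\{r,e^{-2}\}-Qr\big]+o(1).$$
For $r\le e^{-2}$, the bracket is at most $-1$. Otherwise it equals $1+\ln(Qr)-Qr+o(1)$. This is at most $o(1)$, and it tends to zero only if $r\to1$. Both claims follow. $\square$

## References

Armstrong, M., and J. Zhou. 2022. "Consumer Information and the Limits to Competition." *American Economic Review* 112 (2): 534–577.

Arratia, R., L. Goldstein, and L. Gordon. 1989. "Two Moments Suffice for Poisson Approximations: The Chen–Stein Method." *Annals of Probability* 17 (1): 9–25.

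Artstein, Z. 1983. "Distributions of Random Sets and Random Selections." *Israel Journal of Mathematics* 46: 313–324.

Condorelli, D., and B. Szentes. 2020. "Information Design in the Holdup Problem." *Journal of Political Economy* 128 (2): 681–709.

Erdős, P., and L. Lovász. 1975. "Problems and Results on 3-Chromatic Hypergraphs and Some Related Questions." In *Infinite and Finite Sets*, 609–627. North-Holland.

Gabaix, X., D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries. 2016. "The Impact of Competition on Prices with Numerous Firms." *Journal of Economic Theory* 165: 1–24.

Hagiu, A., and B. Jullien. 2011. "Why Do Intermediaries Divert Search?" *RAND Journal of Economics* 42 (2): 337–362.

Lee, J., and W. Li. 2026. "Buyer-Optimal Search and Oligopoly Pricing." arXiv:2612.31792.

Li, W. 2026. "How to Mismatch Consumers." arXiv:2611.29502.

Perloff, J. M., and S. C. Salop. 1985. "Equilibrium with Product Differentiation." *Review of Economic Studies* 52 (1): 107–120.

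Roesler, A.-K., and B. Szentes. 2017. "Buyer-Optimal Learning and Monopoly Pricing." *American Economic Review* 107 (7): 2072–2080.

Silverman, B., and T. Brown. 1978. "Short Distances, Flat Triangles and Poisson Limits." *Journal of Applied Probability* 15 (4): 815–825.
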